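\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{hyp}[thm]{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\tp}{\widetilde{\phi}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\hgt}{ht}

\title[Condition numbers of random circulant matrices in $\ell^p$]{Limit laws for the $\ell^p$ condition numbers of random circulant matrices}
\author{Claude}
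\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We find the limiting distribution of the condition number of a random circulant matrix in the $\ell^p$ operator norm, for every fixed $p\neq2$. The generating sequence is real, i.i.d., centered and non-degenerate, with a finite moment of some order larger than two. For $p\in\{1,\infty\}$ the condition number concentrates at an explicit multiple of $n\sqrt{\ln n}$, and its square has Landau fluctuations. For the other exponents the limit is a multiple of the norm of a Poisson Fourier multiplier on the infinite torus. Unlike the limit for $p=2$, it is never a Fr\'echet law. We also determine the order of the norm of the inverse when $p$ varies arbitrarily with $n$.
\end{abstract}
\maketitle

\section{\textbf{Introduction}}
\subsection{\textbf{Operator norms and condition numbers}}
Let $\|\mathcal A\|_p$ be the norm of a square matrix $\mathcal A$ acting on $\ell^p$. For a real matrix it is the same over real and complex scalars. When errors are measured in $\ell^p$, the sensitivity of a linear system is governed by
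\[
\kappa_p(\mathcal A):=\|\mathcal A\|_p\,\|\mathcal A^{-1}\|_p .
\]
For $p=2$ this is the ratio of the extremal singular values. Numerical practice mostly uses $p=1$ and $p=\infty$, see \cite{Higham}, and then the singular values do not determine $\kappa_p$. For matrices with i.i.d.\ Gaussian entries, the limit law of $\kappa_2$ is computed in \cite{Edelman}, and two-sided estimates for $\kappa_p$ are given in \cite{Szarek}.

\subsection{\textbf{Random circulant matrices}}
Let $\Cn:=(\xi_{j-i})_{i,j\in\Z_n}$ and $\om:=e^{2\pi\ii/n}$. The characters $e_k(j):=\om^{kj}$ are eigenvectors of $\Cn$, with eigenvalues
\[
\la_k=\sum_{l=0}^{n-1}\xi_l\,\om^{kl},\qquad k\in\Z_n .
\]
The Gumbel law for the largest $|\la_k|$ goes back to Davis and Mikosch \cite{DM}. Barrera and Manrique-Mir\'on \cite{BM} identify the Rayleigh limit of the smallest $|\la_k|$ and the resulting Fr\'echet limit of $\kappa_2(\Cn)/\sqrt{n\ln n}$. Manrique \cite{Manrique} obtains Fr\'echet limits for Demmel-type condition numbers and, under a third moment, the rate $O((\ln n)^{-A})$ for the smallest singular value. The minimum modulus over the whole unit circle is treated in \cite{CN,YZ}.

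These results on conditioning all measure $\Cn^{-1}$ in the spectral norm. For $p\in\{1,\infty\}$, Pan and Qian \cite{PQ} use the bound $\|\Cn^{-1}\|_p\le\sqrt n\,\|\Cn^{-1}\|_2$ and observe numerically that the two norms are much closer. To our knowledge, no limit law is known for any $p\ne2$. We ask whether the Fr\'echet law persists in the other $\ell^p$ norms, and what replaces it if it does not.

\subsection{\textbf{Main results}}
We work under the assumption of \cite{BM}, which allows discrete entries.

\begin{hyp}[Lyapunov condition]\label{hyp}
The $\xi_j$ are real and i.i.d., $\E\xi_0=0$, $\E\xi_0^2=1$, and $\E|\xi_0|^{2+\delta}<\infty$ for some $\delta>0$. Without loss of generality $\delta\le1/2$.
\end{hyp}

The matrix $\Cn$ is then invertible with probability tending to one, see Subsection~\ref{sub:small}. The reflection $j\mapsto-j$ conjugates a circulant matrix to its transpose, so conjugate exponents give the same operator norm. We therefore take $p\in[2,\infty]$ and let $1/p+1/q=1$. Convergence in distribution as $n\to\infty$ is denoted by $\Rightarrow$.

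Let $\gamma$ be Euler's constant, let $\|\cdot\|_{\mathrm F}$ be the Frobenius norm, and let $\mathfrak L$ have the Landau distribution, that is, $\E e^{\ii s\mathfrak L}=\exp(-\frac\pi2|s|-\ii s\ln|s|)$.

\begin{thm}[The inverse in the maximum norm]\label{thm:inf}
Under Hypothesis~\ref{hyp}, $\frac\pi2\|\Cn^{-1}\|_\infty^2-\|\Cn^{-1}\|_{\mathrm F}^2\to0$ in probability, and
\[
\frac\pi2\,\|\Cn^{-1}\|_\infty^2-\ln\frac n2\ \Rightarrow\ \mathfrak L+1-2\gamma .
\]
\end{thm}

Let $z_1,z_2,\dots$ be the coordinates of the torus $\mathbb T^{\mathbb N}$, equipped with Haar measure. For a bounded non-negative sequence $\mu$ put
\[
\cT_\mu f:=\sum_{j\ge1}\mu_j\big(\langle f,z_j\rangle z_j+\langle f,\bar z_j\rangle\bar z_j\big).
\]
For $2\le p<\infty$, Khintchine's inequality bounds its norm on $L^p(\mathbb T^{\mathbb N})$:
\begin{equation}\label{eq:khin}
\|\cT_\mu\|_p\le C_p\sup_j\mu_j .
\end{equation}
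Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$, and define
\[
Z_p:=\|\cT_\mu\|_p\quad\text{ for }\quad\mu_j=(2\Gamma_j)^{-1/2}.
\]
In particular $Z_2=\mu_1$ is the reciprocal of a Rayleigh variable.

\begin{thm}[The inverse for a fixed finite exponent]\label{thm:p}
Under Hypothesis~\ref{hyp}, $\|\Cn^{-1}\|_p\Rightarrow Z_p$ for every fixed $p\in[2,\infty)$.
\end{thm}

The next result connects the two regimes. Its second term takes over near $p=2\ln n/\ln\ln n$.

\begin{thm}[The inverse for varying exponents]\label{thm:var}
Under Hypothesis~\ref{hyp}, for every sequence $p_n\in[2,\infty]$, the ratio
\[
\frac{\|\Cn^{-1}\|_{p_n}^2}{\ln\min\{p_n,\ln n\}+n^{-2/p_n}\ln n}
\]
and its reciprocal are bounded in probability.
\end{thm}

For $1<q<2$, let $\mathfrak m_q$ be the supremum of $(\E|\sum_jx_j\xi_j|^q)^{1/q}$ over finitely supported real sequences with $\sum_j|x_j|^q=1$. Then $(\E|\xi_0|^q)^{1/q}\le\mathfrak m_q\le1$. The first inequality is an equality for symmetric $\xi_0$, because $|a+b|^q+|a-b|^q\le2|a|^q+2|b|^q$.

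\begin{cor}[Asymptotic distribution of the condition numbers]\label{cor}
Under Hypothesis~\ref{hyp} the following holds.
\begin{itemize}
\item[(i)] For $\kappa_1=\kappa_\infty$ we have
\[
\frac\pi2\left(\frac{\kappa_\infty(\Cn)}{n\,\E|\xi_0|}\right)^2-\ln\frac n2\ \Rightarrow\ \mathfrak L+1-2\gamma .
\]
In particular $\kappa_\infty(\Cn)/(n\sqrt{\ln n})\to\sqrt{2/\pi}\,\E|\xi_0|$ in probability.
\item[(ii)] For fixed $2<p<\infty$ we have $n^{-1/q}\kappa_p(\Cn)=n^{-1/q}\kappa_q(\Cn)\Rightarrow\mathfrak m_qZ_p$.
\end{itemize}
\end{cor}

\begin{rem}[On the method]
Each dyadic range of $|\la_k|$ between $1$ and $\sqrt n$ contributes about equally to $\|\Cn^{-1}\|_{\mathrm F}^2$. Thus Theorem~\ref{thm:inf} involves the whole spectrum, phases included. It requires a Gaussian approximation for the entries of $\Cn^{-1}$ with relative error $o(1/\ln n)$. The smoothing in \cite[Subsection~2.3]{BM} moves the eigenvalues by a positive power of $n$, which is too coarse for eigenvalues of order one, and we use no result of \cite{BM}.

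We show instead that modifying one random entry acts on the eigenvalues like independent random steps. This supplies enough smoothness for a Gaussian interpolation of the kind used in Stein's method \cite{Gotze}. The modification rests on the classical two-point decomposition of a law, see \cite{AGKW}, and on Fourier expansion on a torus, which also appears among the tools of \cite{Manrique}. We further borrow Esseen's small ball method \cite{Esseen}, Riesz products as in \cite{Rudin}, and the $TT^*$ argument of Tomas \cite{Tomas}.
\end{rem}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $\|\Cn\|_\infty=\sum_j|\xi_j|=n\E|\xi_0|\,(1+O_\Pb(n^{-1/2}))$, item (i) follows from Theorem~\ref{thm:inf}. Item (ii) follows from Theorem~\ref{thm:p} and Lemma~\ref{lem:norm}.
\end{proof}

\begin{prop}[The limit is Fr\'echet only for $p=2$]\label{prop:Z}
Let $2\le p<\infty$ and $c_p:=2\|\cos\|_{L^p(\mathbb T)}\|\cos\|_{L^q(\mathbb T)}$. Then $\Pb(Z_p>x)\sim c_p^2/(2x^2)$ as $x\to\infty$. If $p>2$, the law of $Z_p$ is not a Fr\'echet law.
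\end{prop}
\begin{proof}
Testing on real functions gives $\|\cT_{(1,0,\dots)}\|_p=c_p$. Restriction to functions of $z_1$ and \eqref{eq:khin} yield $c_p\mu_1\le Z_p\le c_p\mu_1+C_p\mu_2$. The tail follows, as $\Pb(\mu_1>x)\sim1/(2x^2)$ and $\Pb(\mu_2>x)=O(x^{-4})$.

The support of $Z_p$ reaches $0$. If $Z_p$ were Fr\'echet, its tail would force it to have the law of $c_p\mu_1$, and so $Z_p=c_p\mu_1$ almost surely. Let $\mathbf 1_d$ consist of $d$ ones followed by zeros, and put $u=d^{-1/2}\sum_{j\le d}\re z_j$. By symmetry, $\cT_{\mathbf 1_d}$ maps $\operatorname{sgn}(u)|u|^{q-1}$ to $2\|u\|_{L^q}^q\,u$. Hence, as $d\to\infty$,
\[
\|\cT_{\mathbf 1_d}\|_p\ge2\|u\|_{L^p}\|u\|_{L^q}\longrightarrow c_p\|\varrho\|_{L^p}\|\varrho\|_{L^q},
\]
where $\varrho$ is the modulus of a standard complex Gaussian variable. For $p>2$ the limit exceeds $c_p\E\varrho^2=c_p$, by the strict H\"older inequality. Fix $d$ with $\|\cT_{\mathbf 1_d}\|_p>c_p$. Then $Z_p\ge\mu_1\|\cT_{\mathbf 1_d}\|_p-C_p(\mu_1-\mu_d)$, and this exceeds $c_p\mu_1$ with positive probability.
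\end{proof}

Section~\ref{sec:comp} compares the eigenvalues with independent Gaussian variables. Section~\ref{sec:proofs} derives the three theorems. Auxiliary estimates are proved in Appendix~\ref{ap}.

\section{\textbf{Gaussian comparison}}\label{sec:comp}
From now on Hypothesis~\ref{hyp} is in force, $n$ is large, and
\[
L:=\ln n,\qquad T:=L^{3/5},\qquad\K:=\{k:1\le k<n/2\}.
\]
Constants $C,c>0$ may depend on the law of $\xi_0$ and on fixed parameters. We write $X\lesssim Y$ if $X\le CL^{C_0}Y$ with an \emph{absolute} exponent $C_0$. Let $\la=(\la_k)_{k\in\K}$. Let $G=(G_k)_{k\in\K}$ have i.i.d.\ circular complex Gaussian entries with $\E|G_k|^2=n$; this is the law of $\la$ for Gaussian $\xi_0$. Let $I,I'$ be uniform on $\Z_n$, with $\xi,G,I,I'$ independent. Parseval's identity reads
\begin{equation}\label{eq:pars}
\E\Big(\sum_{k\in\K}2\re(\om^{-Ik}\alpha_k)\Big)^2=2\sum_{k\in\K}|\alpha_k|^2\qquad(\alpha\in\C^\K).
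\end{equation}

Fix $\varepsilon\in(0,1)$ and a smooth radial $\chi:\C\to[0,1]$ that equals $1$ for $|z|\le1$ and $0$ for $|z|\ge2$. Define
\[
\phi(z):=\frac{1-\chi(2z/\varepsilon)}{z},\qquad
\tp(z):=\phi(z)-\frac{\bar z}{n}\,\chi\Big(\frac{z}{L\sqrt n}\Big),
\]
and, for $z\in\C^\K$ and $j\in\Z_n$,
\[
X_j(z):=\sum_{k\in\K}2\re\big(\om^{-jk}\tp(z_k)\big).
\]
We say that $f:\C\to\C$ has \emph{order $\beta$ at scale $r$} if $|\nabla^if(z)|\lesssim(r+|z|)^{-\beta-i}$ for $0\le i\le4$. Thus $\tp$ has order $1$ at scale $1$.

\begin{prop}[Comparison]\label{prop:comp}
Let $|t|,|t'|\le T$, and let $h:\C\to\C$ be smooth with
\[
|h|\le1,\qquad|\nabla h(z)|\le\frac{CT}{(1+|z|)^{2}},\qquad|\nabla^i(h-1)(z)|\le\frac{CL^5}{(1+|z|)^{2+i}}\quad(0\le i\le4).
\]
Put $w:=e^{\ii t\xi_{-I}+\ii t'\xi_{-I'}}$ and $F(z):=e^{\ii tX_I(z)+\ii t'X_{I'}(z)}\prod_{k\in\K}h(z_k)$. Then for every $A>0$, uniformly in $t,t',h$,
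\[
\E[wF(\la)]=\E[wF(G)]+O(L^{-A}).
\]
\end{prop}

In the proof we write $F(z)=\prod_kg_k(z_k)$, where
\[
g_k:=e^{\ii\ell_k}h,\qquad\ell_k:=2\re\big((t\om^{-Ik}+t'\om^{-I'k})\tp\big).
\]

\subsection{\textbf{Smoothing by a sign flip}}
Represent the entries as $\xi_l=\frac12(\xi_l'+\xi_l'')+\frac12s_lb_l$, where $b_l:=|\xi'_l-\xi_l''|$. Here $\xi'_l,\xi''_l$ are copies of $\xi_0$, the $s_l$ are uniform signs, and all are independent. By the pigeonhole principle there is $b=b(n)\in[c,C]$ with $\Pb(|b_0-b|\le n^{-1/10})\ge cn^{-1/10}$. Let $\theta$ be uniform on $\mathbb T^\K$ and independent of everything else.

\begin{lem}[One independent step]\label{lem:flip}
For every $B>0$, uniformly in deterministic $z\in\C^\K$,
\[
\E[wF(\la+z)]=\E[wF(\la+z+b\theta)]+O(L^{-B}).
\]
\end{lem}
\begin{proof}
Let $\Lambda:=\{l:|b_l-b|\le n^{-1/10}\}$. By Hoeffding's inequality, outside an event of probability $e^{-n^c}$, we have $|\Lambda|\ge cn^{9/10}$ and
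\begin{equation}\label{eq:bias}
\Big|\frac1{|\Lambda|}\sum_{l\in\Lambda}s_l^{\,i}\,\om^{lu}\Big|\le n^{-1/4}\quad\text{ for all }u\in\Z_n\setminus\{0\},\ i\in\{0,1\}.
\end{equation}
If $\Lambda\neq\emptyset$, choose $l$ uniformly in $\Lambda$ and reverse $s_l$. This preserves the law of $\xi$, changes $w$ with probability at most $2/n$, and adds $-s_lb_l\om^{kl}$ to $\la_k$. With $y:=\la+z$, it therefore suffices to compare $\E[wF(y+\Delta)]$ for the two increments $\Delta_k=-s_lb_l\om^{kl}$ and $\Delta_k=b\theta_k$.

Let $R$ be a large fixed power of $L$ and $\cS:=\{k\in\K:|y_k|\le R\}$. In both cases $|\Delta_k|\le C$, and $(y,\Delta)$ is independent of $(I,I')$. By \eqref{eq:pars} and Lemma~\ref{lem:ball}(ii), replacing $\Delta_k$ by $0$ for all $k\notin\cS$ causes an error
\[
\lesssim\Big(\E\sum_{k\notin\cS}|y_k|^{-4}\Big)^{1/2}+\E\sum_{k\notin\cS}|y_k|^{-3}\le\frac CR .
\]
We choose $R$ so that this error is $O(L^{-B})$. Replacing next $b_l$ by $b$ causes an error $\lesssim n^{-1/10}\E|\cS|\le Cn^{-1/10}R^2$. It remains to compare the Haar integral of
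\[
Q(\vartheta):=\prod_{k\in\cS}g_k(y_k+b\vartheta_k),\qquad\vartheta\in\mathbb T^{\cS},
\]
with its average over the points $(-s_l\om^{kl})_{k\in\cS}$, $l\in\Lambda$.

For an integer vector $\ba$ define the height $\hgt(\ba):=\prod_{a_k\ne0}2|a_k|$. Since $\nabla\tp=\nabla\phi+O(1/n)$, the $k$-th factor of $Q$ has derivative at most $CT(1+|y_k|)^{-2}$. Its modulus is at most $1$. The Cauchy--Schwarz inequality and Parseval's identity on each circle give
\[
\sum_{\ba\in\Z^\cS}\hgt(\ba)^{1/4}|\widehat Q(\ba)|\le\prod_{k\in\cS}\Big(1+\frac{CT}{(1+|y_k|)^2}\Big)\le e^{CTV},\qquad V:=\sum_{k\in\cS}\frac1{(1+|y_k|)^2}.
\]
Lemma~\ref{lem:ball}(iii) and a dyadic decomposition show that $\E V^d\le(C_d\ln R)^d$ for every fixed $d$. Hence $V\le L^{1/10}$ outside an event of probability $O(L^{-B})$.

Assume this bound, \eqref{eq:bias}, and the conclusion of Lemma~\ref{lem:rel}. Expand $Q$ in its Fourier series and average over $l\in\Lambda$. The term $\ba=0$ is the Haar integral. The terms with $\hgt(\ba)>\exp(L^{4/5})$ contribute at most $\exp(CL^{7/10}-L^{4/5}/4)$. Every other term has $\sum_ka_kk\not\equiv0\pmod n$, so by \eqref{eq:bias} these contribute at most $n^{-1/4}\exp(CL^{7/10})$. Both bounds are $O(L^{-B})$.
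\end{proof}

\subsection{\textbf{Derivatives of the smoothed function}}
Let $m$ be the integer part of a fixed power of $L$, to be chosen later. Let $P=(P_k)_{k\in\K}$ be a sum of $m$ independent copies of $b\theta$, independent of everything else. For $x\in\mathbb R^n$ put $\la_k(x):=\sum_lx_l\om^{kl}$. For $a\in[0,1]$ define
\[
\Phi_a(x):=\E_{P,G}\,F\big(\la(x)+P+\sqrt{1-a^2}\,G\big),\qquad r^2:=m+(1-a^2)n .
\]
Note that $m\le r^2\le2n$ and that $\Phi_a$ still depends on $(I,I')$.

\begin{lem}[Derivative bounds]\label{lem:der}
Let $x$ be the vector $a\xi$ with its $l$-th coordinate replaced by a number $y$. Uniformly in $a,l,y$,
\[
\E|\partial_l\Phi_a(x)|^2+\E|\partial_l^2\Phi_a(x)|\lesssim r^{-2}.
\]
If $|y|\le n^{1/4}$, then also
\[
\E|\partial_l\Phi_a(x)|^4+\E|\partial_l^2\Phi_a(x)|^2\lesssim r^{-2}m^{-1},\qquad\E|\partial_l^3\Phi_a(x)|\lesssim r^{-2}m^{-1/2}.
\]
\end{lem}
\begin{proof}
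Let $\nu$ be the density of $P_1+\sqrt{1-a^2}\,G_1$. At scale $1$, the function $\ell_k$ has order $1$ and $g_k-1-\ii\ell_k$ has order $2$. By Lemma~\ref{lem:smooth}, their convolutions with $\nu$ have the same orders at scale $r$. Consequently $\pi_k:=e^{-\ii\ell_k*\nu}(g_k*\nu)$ satisfies $|\pi_k|\le1$, and $\pi_k-1$ has order $2$ at scale $r$. We have
\[
\Phi_a=e^{\ii tX^\nu_I+\ii t'X^\nu_{I'}}\,\Pi,\qquad\Pi(x):=\prod_k\pi_k(\la_k(x)),
\]
where $X_j^\nu(x)$ is $X_j(\la(x))$ with $\tp*\nu$ in place of $\tp$.

The bound of Lemma~\ref{lem:ball}(ii) holds for boundedly many of the $\la_k(x)$. For $a\ge1/2$ this is that lemma with the $l$-th summand omitted. For $a<1/2$ it is trivial, as $r^2\ge3n/4$. Hence, for fixed $d$ and $\beta\ge3$, the sum $V_\beta:=\sum_k(r+|\la_k(x)|)^{-\beta}$ satisfies $\|V_\beta\|_{L^d(\Pb)}\le Cr^{2-\beta}$. Put $A_i:=\partial_l^iX_I^\nu(x)$. The product rule and \eqref{eq:pars} give
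\begin{equation}\label{eq:A}
\|\partial_l^i\Pi\|_{L^4(\Pb)}\lesssim r^{-i},\qquad\E A_i^2\lesssim\E V_{2+2i}\lesssim r^{-2i}\qquad(i=1,2,3).
\end{equation}
We claim that
\begin{equation}\label{eq:four}
\E A_1^4\lesssim r^{-2}m^{-1}\quad\text{ if }|y|\le n^{1/4}.
\end{equation}
The same bounds hold with $I'$ in place of $I$. The lemma follows from \eqref{eq:A} and \eqref{eq:four} by the product rule and the Cauchy--Schwarz inequality.

To prove \eqref{eq:four}, let $\alpha_k:=\partial_l[(\tp*\nu)(\la_k(x))]$ and $\alpha_{-k}:=\bar\alpha_k$. Then $|\alpha_k|\lesssim(r+|\la_k(x)|)^{-2}$ and
\[
\E A_1^4=\sum_{\substack{k_1,\dots,k_4\in\pm\K\\k_1+\dots+k_4\equiv0}}\E[\alpha_{k_1}\alpha_{k_2}\alpha_{k_3}\alpha_{k_4}].
\]
By Cauchy--Schwarz, the quadruples in which two indices agree up to sign contribute $\lesssim\E V_4^2\lesssim r^{-4}\le r^{-2}m^{-1}$. There are at most $n^3$ other quadruples, and each contributes $\lesssim n^{-4}$. With $\eta:=\delta/14$, this proves \eqref{eq:four} when $r^2\le n^{1-\eta}$.

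Let $r^2>n^{1-\eta}$. It suffices to improve $n^{-4}$ to $n^{-4-\eta}$. For $i\le3$, the $i$-th derivative of $\alpha_{k_1}\cdots\alpha_{k_4}$ in any coordinate of $x$ is $\lesssim r^{-8-i}$. Replace the coordinates of $x$, one at a time, by independent centered Gaussian variables of variance $a^2$. Two moments match in every coordinate but the $l$-th. By Taylor's formula, the expectation changes by
\[
\lesssim r^{-8}\big(nr^{-2-\delta}+n^{1/4}r^{-1}\big)\lesssim n^{-4-\eta}.
\]
After the replacement the four factors are independent. The mean of each has modulus at most $|\E\partial\tp(G_1+P_1)|+|\E\bar\partial\tp(G_1+P_1)|$, where $\partial,\bar\partial$ are the Wirtinger derivatives. The first term vanishes by rotation invariance.

For the second term, $\bar\partial\phi$ is supported in the unit disc and has integral $\pi$. On that disc $G_1+P_1$ has density $(\pi n)^{-1}(1+O(m/n))$. Thus $\E\bar\partial\phi(G_1+P_1)=1/n+O(m/n^2)$. On the other hand, $\bar\partial(\phi-\tp)$ is $O(1/n)$ everywhere and equals $1/n$ for $|z|\le L\sqrt n$, so its mean is $1/n+O(n^{-2})$. Each of the four means is therefore $O(m/n^2)$, and \eqref{eq:four} follows.
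\end{proof}

\subsection{\textbf{Proof of Proposition~\ref{prop:comp}}}
Put $\Psi(a):=\E[w\Phi_a(a\xi)]$. Applying Lemma~\ref{lem:flip} $m$ times, conditionally on the previous steps, gives $\E[wF(\la)]=\Psi(1)+O(mL^{-B})$ for every $B$.

At the other end, $\Psi(0)=\E[wF(G+P)]$. If $P_1'$ is an independent copy of $P_1$, the chi-square divergence of the law of $G+P$ from that of $G$ equals
\[
\big(\E e^{2\re(P_1\overline{P_1'})/n}\big)^{|\K|}-1=O(m^4/n),
\]
because $P_1$ is symmetric and $|P_1|\le Cm$. Hence $\Psi(0)=\E[wF(G)]+O(m^2/\sqrt n)$.

The vector $G$ is the image of a standard Gaussian vector under $x\mapsto\la(x)$. So $\partial_a\Phi_a=-a\sum_l\partial_l^2\Phi_a$, and
\[
\Psi'(a)=\sum_l\E\big[w\big(\xi_l\,\partial_l\Phi_a(a\xi)-a\,\partial_l^2\Phi_a(a\xi)\big)\big].
\]
We split the $l$-th term according to the event $E_l:=\{l\in\{-I,-I'\}\}$.

Off $E_l$, the weight $w$ does not involve $\xi_l$. Let $f(y):=\E[\mathbf 1_{E_l^{\mathrm c}}w\Phi_a(x)]$, with $x$ as in Lemma~\ref{lem:der}. That lemma gives $|f''(y)-f''(0)|\lesssim r^{-2}\min\{1,|y|m^{-1/2}\}$ for all $y$. With $U$ independent and uniform on $[0,1]$, the contribution of $E_l^{\mathrm c}$ is
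\[
\E[\xi_lf'(a\xi_l)-af''(a\xi_l)]=a\,\E\big[\xi_l^2\big(f''(aU\xi_l)-f''(0)\big)-\big(f''(a\xi_l)-f''(0)\big)\big].
\]
Its modulus is $\lesssim r^{-2}m^{-\delta/2}$.

The event $E_l$ is independent of $\xi_l$ and has probability at most $2/n\le4r^{-2}$. Condition on $\xi_l$ and apply H\"older's inequality and Lemma~\ref{lem:der}. The contribution of $E_l$ is $\lesssim(1+|\xi_l|)r^{-2}m^{-1/4}$ if $|\xi_l|\le n^{1/4}$, and $\lesssim(1+|\xi_l|)r^{-2}$ otherwise. Its mean is $\lesssim r^{-2}m^{-1/4}$.

Since $\delta\le1/2$, we obtain
\[
|\Psi(1)-\Psi(0)|\lesssim m^{-\delta/2}\int_0^1\frac{n\,\mathrm da}{m+(1-a^2)n}\lesssim m^{-\delta/2}.
\]
The power of $L$ hidden here does not depend on $m$. Choosing first $m$ and then $B$ large completes the proof.\qed

\section{\textbf{Norms of the inverse}}\label{sec:proofs}
\subsection{\textbf{The small eigenvalues}}\label{sub:small}
Apply Proposition~\ref{prop:comp} with $t=t'=0$ and $h=e^{-f}$, where $f\ge0$ is smooth and compactly supported. It gives $\E\prod_{k\in\K}e^{-f(\la_k)}\to\exp(-\frac1{2\pi}\int_\C(1-e^{-f}))$. Therefore
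\begin{equation}\label{eq:poisson}
\{\la_k\}_{k\in\K}\ \Rightarrow\ \text{the Poisson process on $\C$ with intensity }1/(2\pi).
\end{equation}
The moduli of the limiting points are distributed as $(\sqrt{2\Gamma_j})_{j\ge1}$.

Let $\mathcal E_\varepsilon$ be the event that $\varepsilon\le|\la_k|\le L\sqrt n$ for all $k\in\Z_n$, and that $\la_0$ and (for even $n$) $\la_{n/2}$ have modulus at least $n^{1/4}$. By \eqref{eq:poisson}, Lemma~\ref{lem:norm} and the Central Limit Theorem,
\begin{equation}\label{eq:good}
\limsup_{n\to\infty}\Pb(\mathcal E_\varepsilon^{\mathrm c})\le\varepsilon^2/2 .
\end{equation}

\subsection{\textbf{Proof of Theorem~\ref{thm:inf}}}
Put $Y_j:=\xi_{-j}+X_j(\la)$ and $S:=2\sum_{k\in\K}|\phi(\la_k)|^2$. A superscript $G$ will mean that $\la$ is replaced by $G$, while $\xi_{-j}$ is kept. The first row $(c_j)$ of $\Cn^{-1}$ satisfies
\[
nc_j=\sum_{k\in\Z_n}\frac{\om^{-jk}}{\la_k}=\xi_{-j}+\sum_{k\in\Z_n}\om^{-jk}\Big(\frac1{\la_k}-\frac{\bar\la_k}{n}\Big).
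\]
Hence, on $\mathcal E_\varepsilon$,
\begin{equation}\label{eq:red}
\|\Cn^{-1}\|_\infty=\frac1n\sum_j|Y_j|+O(n^{-1/4}),\qquad\|\Cn^{-1}\|_{\mathrm F}^2=S+O(n^{-1/2}).
\end{equation}

\smallskip\noindent\emph{Step 1: the Frobenius norm.}
Proposition~\ref{prop:comp} with $t=t'=0$ and $h=e^{2\ii s|\phi|^2}$ shows that $\E e^{\ii sS}-\E e^{\ii sS^G}\to0$ for each real $s$. Outside an event of probability at most $\varepsilon^2/2$ we have $S^G=\frac2n\sum_{k\in\K}1/\mathsf E_k$, where the $\mathsf E_k=|G_k|^2/n$ are standard exponential variables. As $u\to0$ with $\re u\ge0$,
\[
\E e^{-u/\mathsf E_1}=2\sqrt u\,K_1(2\sqrt u)=1+u\ln u+(2\gamma-1)u+o(u),
\]
where $K_1$ is the modified Bessel function. Take $u=-2\ii s/n$, let $n\to\infty$, and then let $\varepsilon\to0$. By \eqref{eq:good} and \eqref{eq:red},
\begin{equation}\label{eq:frob}
\|\Cn^{-1}\|_{\mathrm F}^2-\ln(n/2)\Rightarrow\mathfrak L+1-2\gamma .
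\end{equation}

\smallskip\noindent\emph{Step 2: reduction to characteristic functions.}
Let $D(t):=\frac1n\sum_je^{\ii tY_j}-e^{-t^2S/2}$. The formula $|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}\,\mathrm dt$ gives
\[
\frac1n\sum_j|Y_j|-\sqrt{2S/\pi}=-\frac2\pi\int_0^\infty\re D(t)\,\frac{\mathrm dt}{t^2}.
\]
By \eqref{eq:good}, \eqref{eq:red} and \eqref{eq:frob}, the theorem follows once we show, for each fixed $\varepsilon$, that
\begin{equation}\label{eq:goal}
\int_0^\infty\E|\re D(t)|\,\frac{\mathrm dt}{t^2}=o(L^{-1/2}).
\end{equation}
The range $t\ge T$ contributes at most $2/T$. By \eqref{eq:pars} and Lemma~\ref{lem:ball}(ii), $\E|\re D(t)|\le t^2(\E Y_I^2+\E S)\le Ct^2L$. So the range $t\le L^{-2}$ contributes $O(1/L)$.

For $L^{-2}\le t\le T$, expand
\[
\E|D(t)|^2=\E\big[(e^{\ii tY_I}-e^{-t^2S/2})(e^{-\ii tY_{I'}}-e^{-t^2S/2})\big].
\]
Each of the four terms has the form treated in Proposition~\ref{prop:comp}, with $h=e^{-u|\phi|^2}$ and $u\in\{0,t^2,2t^2\}$. These functions are admissible, since $|\nabla h|\le C\sqrt u\,|\nabla\phi|$ and $u^4\le CL^5$. Thus
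\begin{equation}\label{eq:DG}
\|D(t)\|_{L^2(\Pb)}\le\|D^G(t)\|_{L^2(\Pb)}+O(L^{-3}).
\end{equation}

\smallskip\noindent\emph{Step 3: averaging the phases.}
Let $\rho_k:=|\tp(G_k)|$ and $\psi(t):=\E e^{\ii t\xi_0}$, and let $J_0$ be the Bessel function. Given the moduli $|G_k|$, the $\tp(G_k)$ have independent uniform phases. The conditional mean of each $e^{\ii tY_j^G}$ is therefore
\[
M(t):=\psi(t)\prod_{k\in\K}J_0(2t\rho_k).
\]
For $j\ne j'$ we have
\[
\E e^{\ii t(Y_j^G-Y_{j'}^G)}=|\psi(t)|^2\prod_{k\in\K}f\Big(\frac{2\pi(j-j')k}{n}\Big),\qquad f(\alpha):=\E J_0\big(2t\rho_1|1-e^{\ii\alpha}|\big).
\]
The function $f$ is even, and $|f-1|+|f'|\le Ct^2\E\rho_1^2\lesssim1/n$. Its mean over the circle is $\bar f=\E J_0(2t\rho_1)^2\le1$. If $j-j'$ has order at least $n^{1/3}$ in $\Z_n$, take logarithms and compare the resulting Riemann sum with its integral. This shows that the product differs from $\bar f^{\,|\K|}$ by $\lesssim n^{-1/3}$. At most $n^{2/3}$ residues have smaller order, and $\E|M(t)|^2=|\psi(t)|^2\bar f^{\,|\K|}$. Hence
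\[
\E\Big|\frac1n\sum_je^{\ii tY_j^G}-M(t)\Big|^2=\E\Big|\frac1n\sum_je^{\ii tY_j^G}\Big|^2-\E|M(t)|^2\lesssim n^{-1/3}.
\]
In view of \eqref{eq:DG}, it remains to prove that $\int_0^T\|M(t)-e^{-t^2S^G/2}\|_{L^2(\Pb)}\,t^{-2}\,\mathrm dt=o(L^{-1/2})$.

\smallskip\noindent\emph{Step 4: the moduli.}
The independent variables $\rho_k^2-|\phi(G_k)|^2$ have mean $-1/n+O(n^{-2})$ and variance $O(n^{-2})$. So $1+2\sum_k\rho_k^2-S^G$ is $O(n^{-1/2})$ in $L^2(\Pb)$. Also $\E\rho_1^4+\E\rho_1^8=O(1/n)$, so $\sum_k\rho_k^4$ is bounded in $L^2(\Pb)$. Since $|\psi(t)-e^{-t^2/2}|\le Ct^{2+\delta}$ and $|J_0(2x)-e^{-x^2}|\le Cx^4$, telescoping the product gives
\[
\|M(t)-e^{-t^2S^G/2}\|_{L^2(\Pb)}\le C\big(t^{2+\delta}+t^4+t^2n^{-1/2}\big).
\]
With $t_1:=L^{-1/2+\delta/8}$, the range $t\le t_1$ contributes $O(t_1^{1+\delta})=o(L^{-1/2})$.

Finally let $t_1\le t\le T$. When $n^{1/4}\le|G_k|\le\sqrt n/2$, both $J_0(2t\rho_k)^2$ and $e^{-2t^2|\phi(G_k)|^2}$ are at most $1-ct^2|G_k|^{-2}$. The expectation of $|G_k|^{-2}$ over this range is at least $cL/n$. By independence,
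\[
\E|M(t)|^2+\E e^{-t^2S^G}\le2e^{-ct^2L}\le2\exp(-cL^{\delta/4}).
\]
This proves \eqref{eq:goal}.\qed

\subsection{\textbf{Proof of Theorem~\ref{thm:p}}}
Equip $\Z_n$ with the uniform probability measure; this does not change operator norms. For $E\subset(0,\infty)$, let $\mathcal M_E$ be the Fourier multiplier with symbol $1/\la_k$ at those $k\in\pm\K$ with $|\la_k|\in E$, and $0$ elsewhere. The projection onto one character has norm $1$. So, uniformly in $p$,
\begin{equation}\label{eq:real}
\|\Cn^{-1}-\mathcal M_{(0,\infty)}\|_p\to0\quad\text{ in probability}.
\end{equation}

Let $\rho\ge1$. We have $\|\mathcal M_{(\rho,2\rho]}\|_2\le1/\rho$. The norm $\|\mathcal M_{(\rho,2\rho]}\|_\infty$ is the $L^1$ norm of the kernel, so it is at most the $\ell^2$ norm of the symbol. By Lemma~\ref{lem:ball}(iii) its mean is at most $C$. The Riesz--Thorin theorem gives $\E\|\mathcal M_{(\rho,2\rho]}\|_p\le C\rho^{-2/p}$. Summing over dyadic $\rho$,
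\begin{equation}\label{eq:tail}
\E\|\mathcal M_{(R,\infty)}\|_p\le C_pR^{-2/p}\qquad(R\ge1).
\end{equation}

Fix $R$, and let $k_1,\dots,k_d\in\K$ be the indices with $|\la_k|\le R$. Their number is bounded in probability. By Lemma~\ref{lem:rel}, with probability tending to one they satisfy no non-trivial relation of height at most $\exp(L^{4/5})$. For fixed $d$, and uniformly over such tuples, the law of $(e_{k_1},\dots,e_{k_d})$ on $\Z_n$ converges to Haar measure on $\mathbb T^d$, by Weyl's criterion. Hence the two norms
\[
x\mapsto\Big\|\sum_{i\le d}(x_ie_{k_i}+x_{-i}\bar e_{k_i})\Big\|_{L^s(\Z_n)},\qquad s\in\{p,q\},
\]
on $\C^{2d}$ agree with their analogues on $\mathbb T^d$ up to factors $1+o(1)$.

By the Hahn--Banach theorem, the vectors of Fourier coefficients at $\pm k_1,\dots,\pm k_d$ of functions in the unit ball of $L^p$ form the dual ball of the norm with $s=q$. So the symbol and the two norms determine the norm of the multiplier, both on $\Z_n$ and on $\mathbb T^d$. On $\mathbb T^d$ a translation removes the phases of the symbol, and conditional expectation shows that adding further coordinates does not change the norm. Therefore
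\[
\|\mathcal M_{(0,R]}\|_p=(1+o_\Pb(1))\,\big\|\cT_{(|\la_{k_1}|^{-1},\dots,|\la_{k_d}|^{-1},0,\dots)}\big\|_p .
\]
By \eqref{eq:poisson} and \eqref{eq:khin}, this converges in distribution to the variable obtained from $Z_p$ by replacing every $\mu_j<1/R$ with $0$. That variable is within $C_p/R$ of $Z_p$. Let $R\to\infty$ and use \eqref{eq:real} and \eqref{eq:tail}.\qed

\subsection{\textbf{Proof of Theorem~\ref{thm:var}}}
Write $p=p_n$. By duality and interpolation, the norm of a circulant matrix is non-decreasing in $p\in[2,\infty]$. Moreover
\begin{equation}\label{eq:triv}
\|\Cn^{-1}\|_p\ge n^{-1/p}\|\Cn^{-1}\|_\infty .
\end{equation}
Thus Theorem~\ref{thm:p} covers bounded $p$, and Theorem~\ref{thm:inf} covers $p\ge L$. Passing to subsequences, we may assume that $p\to\infty$ and $p\le L$. Put $B:=1+Ln^{-2/p}$.

\smallskip\noindent\emph{Upper bound.}
Let $d$ be the even integer in $[p/2,p/2+2)$. Put $v_k:=(d+|\la_k|)^{-2}$ and $W:=\sum_{k\in\pm\K}v_ke_k$. Then $\|W\|_{L^d}^d$ is the sum of $v_{k_1}\cdots v_{k_d}$ over $k_1+\dots+k_d\equiv0$. Group the tuples by their signs and by the partition of $\{1,\dots,d\}$ that records equality up to sign.

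By Lemma~\ref{lem:ball}(ii), in expectation a singleton contributes a factor $CL/n$, and a block of size $i\ge2$ contributes $C^id^{2-2i}/n\le C^id^{-i}/n$. Each block has at most $n$ possible indices. If there is a singleton, its index is determined by the others. At most $\binom dsd^s$ partitions have exactly $s$ elements outside singletons. Altogether
\[
\E\|W\|_{L^d}^d\le C^d(1+L^d/n).
\]
Now $2/p-1/d\le8/p^2$, and $Ln^{-1/d}\to0$ if $p\le\sqrt L$. Hence $\|W\|_{L^{p/2}}=O_\Pb(B)$. For $R\ge d$, Young's inequality gives
\[
\|\mathcal M_{(R,\infty)}f\|_{L^q}^2\le\|\mathcal M_{(R,\infty)}f\|_{L^2}^2\le4\langle W*f,f\rangle\le4\|W\|_{L^{p/2}}\|f\|_{L^q}^2 ,
\]
so that
\begin{equation}\label{eq:high}
\sup_{R\ge d}\|\mathcal M_{(R,\infty)}\|_p^2=O_\Pb(B).
\end{equation}
Also $\|\mathcal M_{(0,d]}\|_p^2\le2\sum_{k\in\K,\,|\la_k|\le d}|\la_k|^{-2}=O_\Pb(\ln d)$, by \eqref{eq:good} and Lemma~\ref{lem:ball}(iii). With \eqref{eq:real}, this gives $\|\Cn^{-1}\|_p^2=O_\Pb(\ln p+B)$.

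\smallskip\noindent\emph{Lower bound.}
By monotonicity, \eqref{eq:triv} and the two previous theorems, $\sqrt B=O_\Pb(\|\Cn^{-1}\|_p)$. Then \eqref{eq:real} and \eqref{eq:high} give $\|\mathcal M_{(0,L]}\|_p=O_\Pb(\|\Cn^{-1}\|_p)$. It suffices to show that $\|\mathcal M_{(0,L]}\|_q^2\ge c\ln p$ with probability tending to one.

Let $\cS:=\{k\in\K:|\la_k|\le p^{1/4}\}$ and $\sigma^2:=\sum_{k\in\cS}|\la_k|^{-2}$. Proposition~\ref{prop:comp} with $t=t'=0$ and $h(z)=\exp(-\chi(2z/p^{1/4})/(1+|z|^2))$ gives $\E e^{-\sigma^2}\le p^{-c}+O(1/L)$. Thus, with probability tending to one, $\sigma^2\ge c'\ln p$, $|\cS|\le p^{2/3}$, and the conclusion of Lemma~\ref{lem:rel} holds with $R=L$ and $z=0$.

On this event consider the Riesz product $f:=\prod_{k\in\cS}(1+\re e_k)\ge0$. Since $4^{|\cS|+1}\le\exp(L^{4/5})$, the absence of relations implies
\[
\|f\|_{L^1}=1,\qquad u:=\mathcal M_{(0,L]}f=\sum_{k\in\cS}\re(e_k/\la_k),\qquad\|u\|_{L^4}^4\le3\|u\|_{L^2}^4 .
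\]
H\"older's inequality gives $\|f\|_{L^q}\le2^{|\cS|/p}\le2$ and $\|u\|_{L^q}\ge\|u\|_{L^1}\ge\|u\|_{L^2}/\sqrt3=\sigma/\sqrt6$. This completes the proof.\qed

\appendix
\section{\textbf{Tools}}\label{ap}

\begin{lem}[Small ball estimates]\label{lem:ball}
Let $z\in\C^\K$ be deterministic and $y:=\la+z$. Let $k_1,\dots,k_d\in\K$ be distinct, with $d\le n/4$. With $C$ depending only on the law of $\xi_0$, the following holds.
\begin{itemize}
\item[(i)] If all $r_i\ge d$, then $\Pb(|y_{k_i}|\le r_i\text{ for all }i)\le\prod_i\min\{1,Cr_i^2/n\}$.
\item[(ii)] If $r\ge d$ and the $\beta_i\ge2$ are integers, then
\[
\E\prod_i(r+|y_{k_i}|)^{-\beta_i}\le L^{\#\{i:\,\beta_i=2\}}\prod_i\frac{C^{\beta_i}r^{2-\beta_i}}{n}.
\]
\item[(iii)] If $r\ge1$, then $\#\{k\in\K:|y_k|\le r\}$ has $L^d(\Pb)$ norm at most $C_dr^2$.
\end{itemize}
These bounds remain valid if, for one fixed $l$, the summand $\xi_l\om^{kl}$ is omitted from every $\la_k$.
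\end{lem}
\begin{proof}
Let $\psi$ be the characteristic function of $\xi_0$, and choose a small $c$ such that $|\psi(t)|\le e^{-t^2/4}$ for $|t|\le c$. Majorize the indicator of the unit disc by a non-negative function whose Fourier transform is bounded and supported in $\{|u|\le c\}$. By Fourier inversion, the probability in (i) is at most
\[
\prod_i(Cr_i^2)\int_{\{|u_i|\le c/r_i\ \forall i\}}\prod_l|\psi(t_l)|\,\mathrm du,\qquad t_l:=\sum_i\re(\bar u_i\om^{k_il}).
\]
Here $|t_l|\le c$ and $\sum_lt_l^2=\frac n2\sum_i|u_i|^2$. Omitting one $l$ leaves at least $\frac n4\sum_i|u_i|^2$. So the integral is at most $(C/n)^d$. Dropping constraints gives the minima in (i).

For (ii), insert $(r+|y|)^{-\beta}\le\sum_{j\ge0}(2^{j-1}r)^{-\beta}\mathbf 1_{\{|y|\le2^jr\}}$ and apply (i). For (iii), item (i) with radius $\max\{r,d\}$ bounds the factorial moment of each order $j\le d$ by $(C_dr^2)^j$.
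\end{proof}

\begin{lem}[Absence of additive relations]\label{lem:rel}
Let $z\in\C^\K$ be deterministic and $L\le R\le L^B$, with $B$ fixed. For large $n$, with probability at least $1-n^{-1/2}$, no non-zero integer vector $\ba$ supported in $\{k\in\K:|\la_k+z_k|\le R\}$ satisfies both $\hgt(\ba)\le\exp(L^{4/5})$ and $\sum_ka_kk\equiv0\pmod n$.
\end{lem}
\begin{proof}
Let $H:=\exp(L^{4/5})$. Such a vector has $d\le\log_2H\le R$ non-zero entries. Since $\sum_{a\ne0}(2|a|)^{-2}<1$, there are at most $H^2$ possible lists of these entries. For each list, at most $Hn^{d-1}$ tuples of indices satisfy the congruence. By Lemma~\ref{lem:ball}(i), the probability of failure is at most
\[
\frac{H^3}{n}\sum_{d\le\log_2H}(CR^2)^d\le\frac1n\exp(CL^{4/5}\ln L).\qedhere
\]
\end{proof}

\begin{lem}[Smoothing]\label{lem:smooth}
Let $\nu$ be the density of $P_1+\sqrt{1-a^2}\,G_1$ and $r^2=m+(1-a^2)n$. If $f$ has order $\beta\in\{1,2\}$ at scale $1$, then $f*\nu$ has order $\beta$ at scale $r$.
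\end{lem}
\begin{proof}
With $v:=(1-a^2)n$ we have $\widehat\nu(u)=J_0(b|u|)^me^{-v|u|^2/4}$. The function $J_0(b|u|)$ has bounded derivatives, gradient $O(|u|)$, and modulus at most $(1+c|u|^2)^{-1/4}$. As $m,v\le r^2$, the derivatives of $u\mapsto\widehat\nu(u/r)$ of order at most $10$ are bounded by
\[
C(1+|u|)^{10}\,(1+c|u|^2/r^2)^{-(m-10)/4}\,e^{-v|u|^2/(4r^2)}\le C(1+|u|)^{-10}.
\]
The last step uses that $m$ is large and $\max\{m,v\}\ge r^2/2$. Fourier inversion gives $|\nabla^i\nu(z)|\le Cr^{-2-i}(1+|z|/r)^{-10}$ for $i\le4$.

Fix $z$ and put $\rho:=r+|z|$. Split $f=f_1+f_2$ with $f_1:=f\,\chi(4\,\cdot/\rho)$. Then $|\nabla^if_2|\lesssim\rho^{-\beta-i}$ everywhere, and the same holds for $f_2*\nu$. The function $f_1$ is supported in the disc of radius $\rho/2$, and $\int|f_1|\lesssim\rho^{2-\beta}\ln(2\rho)\lesssim\rho^{2-\beta}(\rho/r)$. Hence
\[
|(f_1*\nabla^i\nu)(z)|\lesssim\rho^{2-\beta}r^{-2-i}(r/\rho)^9\le\rho^{-\beta-i}.\qedhere
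\]
\end{proof}

\begin{lem}[The norm of $\Cn$]\label{lem:norm}
With probability tending to one, $\|\Cn\|_2\le L\sqrt n$. For fixed $1<q<2$, $n^{-1/q}\|\Cn\|_q\to\mathfrak m_q$ in probability.
\end{lem}
\begin{proof}
With probability tending to one, $\Cn$ equals the circulant matrix $\Cn^\circ$ generated by $\xi_j^\circ:=\xi_j\mathbf 1_{\{|\xi_j|\le n^{1/(2+\delta)}\}}$. For $k\ne0$, centering the $\xi_j^\circ$ does not change the $k$-th eigenvalue. By Bernstein's inequality, its modulus exceeds $L\sqrt n$ with probability at most $4e^{-cL^2}$. Chebyshev's inequality handles $\la_0$. This proves the first assertion.

For a fixed finitely supported $x$, the law of large numbers for finitely dependent sequences gives $n^{-1}\|\Cn x\|_{\ell^q}^q\to\E|\sum_jx_j\xi_j|^q$ in probability. This is the lower bound.

For the upper bound let $x$ be real with $\|x\|_{\ell^q}=1$, and put $B:=4/(2-q)$. The coordinates of modulus at most $L^{-B}$ form a vector $x''$ with $\|x''\|_{\ell^2}\le L^{-2}$. On the event $\|\Cn\|_2\le L\sqrt n$,
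\[
\|\Cn x''\|_{\ell^q}\le n^{1/q-1/2}\|\Cn\|_2L^{-2}\le n^{1/q}/L .
\]
So it suffices to treat vectors in the unit ball of $\ell^q$ with at most $s:=\lceil L^{2B}\rceil$ non-zero coordinates.

Fix such an $x$ and $\eta\in(0,1)$. The variables $U_i:=|(\Cn^\circ x)_i|^q$ are bounded by $U_*:=s^2n^{2/(2+\delta)}$. Their mean is at most $(\mathfrak m_q+s\|\xi_0-\xi_0^\circ\|_{L^2(\Pb)})^q=\mathfrak m_q^q+o(1)$. Each shares entries with fewer than $s^2$ others, so they split into $s^2$ families of independent variables. For $\tau:=\eta/(s^2U_*)$, H\"older's inequality gives
\[
\E e^{\tau\sum_iU_i}\le\prod_i\big(\E e^{\tau s^2U_i}\big)^{1/s^2}\le e^{\tau(1+\eta)n\E U_0}.
\]
Hence $\Pb(\sum_iU_i>n(\mathfrak m_q^q+3\eta))\le e^{-\tau\eta n}\le e^{-n^c}$. Take a union bound over $\eta$-nets of the unit balls of all $s$-dimensional coordinate subspaces, which have at most $(3n/\eta)^s$ points in total. With probability tending to one, the norm of $\Cn^\circ$ on every such subspace is at most $(1-\eta)^{-1}n^{1/q}(\mathfrak m_q^q+3\eta)^{1/q}$. Let $\eta\to0$.
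\end{proof}

\end{document}
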